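\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\law}{\mathscr{L}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\leb}{\mathrm{Leb}}

\begin{document}
\begin{frontmatter}
\title{On the spectral threshold for the stability of the stochastic gradient Langevin algorithm with dependent Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic gradient Langevin algorithm with a measurable, dissipative updating function of linear growth, stationary data satisfying a moment condition, and stationary Gaussian noise with spectral density $f$. If $1/f$ is in weak $L^1$ and the step size is small, then the iterates reach equilibrium in total variation, and so does the whole run kept after a random burn-in of proportional length. For every nondeterministic such noise with $f(\omega)=o(|\omega-\omega_0|)$ at some frequency $\omega_0$, we construct an example where the second conclusion fails. For white noise differenced to the order $\delta>-1/2$, both conclusions hold if $\delta\le 1/2$ and both can fail if $\delta>1/2$.
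\end{abstract}
\end{frontmatter}

\section{Stochastic gradient Langevin dynamics with dependent noise}

To draw samples from a density proportional to $e^{-U}$, one can discretize the diffusion $d\Theta_t=-\nabla U(\Theta_t)\,dt+\sqrt2\,dW_t$ and estimate the gradient from data at each step \cite{WT}. This leads to schemes of the form
\begin{equation}\label{sgld}
\theta_{t+1}=\theta_t-\lambda H(\theta_t,Y_t)+\sqrt\lambda\,\xi_{t+1},\qquad t\ge0.
\end{equation}
Here $\lambda>0$, $\theta_0\in\R^d$ is deterministic, $H:\R^d\times\R^m\to\R^d$ is measurable, and the data stream $Y=(Y_t)_{t\in\Z}$ is strictly stationary and independent of the injected noise $\xi$.

R\'asonyi and Tikosi \cite{RT} proved that the law of $\theta_t$ converges in total variation to a limit independent of $\theta_0$. Their theorem needs no continuity of $H$ and tolerates any dependence in the data, but the noise is i.i.d. We ask how much dependence the noise may have. The question is natural, since anticorrelated noise is injected on purpose in practice. Differenced white noise is used in \cite{Orv}, and the square root of the difference filter and its damped versions are used in private learning \cite{CC}.

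We now fix the setting. We write $\law(X)$ for the law of $X$, $\|\mu-\nu\|_{TV}:=\sup_E|\mu(E)-\nu(E)|$, and $S^tY:=(Y_{t+k})_{k\in\Z}$. The normalized Lebesgue measure on the circle $[-\pi,\pi]$ is $\m$.

Throughout, the coordinates of $(\xi_t)_{t\in\Z}$ are independent centred stationary Gaussian sequences with a common spectral density $f$ with respect to $\m$. They are nondeterministic, that is, $\int\log f\,d\m>-\infty$. Thus $f=|A|^2$ for an outer function $A(z)=\sum_{k\ge0}\alpha_kz^k$ with real coefficients and $\alpha_0>0$, and
\[
\xi_t=\sum_{k\ge0}\alpha_k\varepsilon_{t-k}.
\]
The innovations $\varepsilon_t$ are i.i.d.\ standard Gaussian and generate the same filtration as $\xi$. The law of $\xi$ is invariant under time reversal. Hence $\xi_t$ has conditional covariance $\alpha_0^2I$ given its past, and also given its future, and the future tail $\sigma$-algebra of $\xi$ is trivial.

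A \emph{stationary solution} is a process $(\theta^*_t)_{t\in\Z}$, possibly on an enlarged probability space, such that $(\theta_t^*,\xi_t,Y_t)_{t\in\Z}$ is stationary, \eqref{sgld} holds for all $t\in\Z$, and $\varepsilon_{t+1}$ is independent of $\F^*_t:=\sigma(Y;\theta^*_s,\,s\le t)$.

\section{Main results}

The first two assumptions are those of \cite{RT}.

\begin{assumption}\label{aH}
For some $\Delta,K_1,K_2,K_3>0$, $\beta\ge1$ and a measurable $b\ge0$, we have, for all $\theta$ and $y$,
\[
\langle H(\theta,y),\theta\rangle\ge\Delta|\theta|^2-b(y),\qquad |H(\theta,y)|\le K_1|\theta|+K_2|y|^\beta+K_3 .
\]
\end{assumption}

\begin{assumption}\label{aY}
The variables $|Y_0|^{2\beta}$ and $b(Y_0)$ are integrable.
\end{assumption}

\begin{assumption}\label{af}
The function $1/f$ is in weak $L^1$: for some $C_f$, $\m(f\le u)\le C_fu$ for all $u>0$.
\end{assumption}

Let $\tau_n$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For an integer $K\ge1$ and a stationary solution $\theta^*$ put
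\[
D_n(K):=\big\|\law\big((\theta_{\tau_n+k})_{0\le k\le Kn},S^{\tau_n}Y\big)-\law\big((\theta^*_k)_{0\le k\le Kn},Y\big)\big\|_{TV}.
\]
This measures how far the run kept after the burn-in $\tau_n$ is from a stationary run.

\begin{theorem}\label{pos}
Under Assumptions \ref{aH}--\ref{af} and for $\lambda<2\Delta/(3K_1^2)$, a stationary solution exists and is unique in law. For every $\theta_0$,
\begin{itemize}
\item[(i)] $\|\law(\theta_t,S^tY)-\law(\theta_0^*,Y)\|_{TV}\to0$ as $t\to\infty$;
\item[(ii)] $D_n(K)\to0$ as $n\to\infty$, for every $K$.
\end{itemize}
\end{theorem}

The next theorem shows how little room is left in Assumption \ref{af}.

\begin{theorem}\label{neg}
(a) Suppose that $f(\omega)=o(|\omega-\omega_0|)$ as $\omega\to\omega_0$, for some $\omega_0$. Let $d=1$ if $\omega_0\in\{0,\pm\pi\}$ and $d=2$ otherwise. There are an ergodic $Y$ and a function $H$, continuous in $\theta$, that satisfy Assumptions \ref{aH} and \ref{aY} and have the following property. For every rational $\lambda\in(0,1)$, every $\theta_0$ and every stationary solution,
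\[
\limsup_{n\to\infty}D_n(K)\ge1-\frac1K\quad\text{for all }K,
\]
\[
\limsup_{t\to\infty}\|\law(\theta_t\mid Y)-\law(\theta^*_t\mid Y)\|_{TV}=1\quad\text{a.s.}
\]

(b) Suppose that $V_f:=\int f(\omega)\sin^{-2}(\omega/2)\,d\m<\infty$. Let $d=1$, $q>0$ and $H(\theta,y)=q\lfloor\theta/q+1/2\rfloor$. For all $\lambda>0$ and $t\ge0$, the laws of $\theta_t$ for the initial values $0$ and $\lambda q/2$ are at total variation distance at least $\exp(-2\pi^2V_f/(\lambda q^2))$.
\end{theorem}

Part (a) is not vacuous: by Lemma \ref{exist}, stationary solutions exist for small $\lambda$ without Assumption \ref{af}. We note three consequences of the two theorems.

\begin{enumerate}
\item The bound $C_fu$ in Assumption \ref{af} cannot be replaced by \emph{any} nondecreasing $\psi(u)$ with $\psi(u)/u\to\infty$ as $u\to0$. Indeed, put $\tilde\psi(u):=u^{-1}\int_0^u\min(\psi(s),\sqrt s)\,ds$. Take $f(\omega)=\tilde\psi^{-1}(|\omega|/\pi)$ on a small neighbourhood of $0$, and a large constant elsewhere. Then $\m(f\le u)\le\psi(u)$ for small $u$, $\log f$ is integrable, and (a) applies.
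\item Let $f$ be comparable to a finite product $\prod_j|e^{i\omega}-e^{i\omega_j}|^{p_j}$ with distinct $\omega_j$ and $p_j>-1$. This covers ARMA, fractional and seasonal models. The conclusions of Theorem \ref{pos} hold for all $d,H,Y$ satisfying Assumptions \ref{aH} and \ref{aY} if and only if $\max_jp_j\le1$.
\item Let $A(z)=(1-z)^\delta$ with $\delta>-1/2$. Then the conclusion of \cite{RT}, which concerns the law of $\theta_t$ alone, remains valid if and only if $\delta\le1/2$. The square root filter is exactly the critical case, and it is stable.
\end{enumerate}

For i.i.d.\ noise, the proof in \cite{RT} gives (i) by way of \cite{GR1}, and (ii) follows because the iterates form a Markov chain given $Y$. The works \cite{LR,Tr,LT} treat other drift conditions, rates and mixing, and they also rely on this Markov property.

The closest work on dependent noise is that of Hairer \cite{Ha}. His uniqueness criterion, for continuous, strong Feller and irreducible systems driven by Gaussian sequences, requires $1/f\in L^1$. Varvenne \cite{Va} obtains rates in total variation for continuous dynamics, under decay conditions that imply $1/f\in L^1$. Gerencs\'er and R\'asonyi \cite{GR2} obtain a geometric rate for autoregressive, possibly non-Gaussian noise. Theorem \ref{pos} gives no rate. However, it goes past the condition $1/f\in L^1$, which fails at $\delta=1/2$, and it allows a measurable $H$ and dependent data.

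Two questions are left open. For (i) on its own, we do not decide the range $f(\omega)\asymp|\omega|/\log^p(1/|\omega|)$, $0<p\le1$. Also, our examples are not Lipschitz in $\theta$, and we make no claim about the threshold for Lipschitz $H$.

\section{Gaussian sequences under random shifts}

In this section Assumption \ref{af} is in force, and $c,C$ denote positive constants depending only on $f$. If $1/f\notin L^1$ then, by Kolmogorov's interpolation theorem, each $\xi_t$ is determined by the other terms. So one cannot merge two trajectories by an absolutely continuous change of a single noise value. We provide two substitutes, Lemmas \ref{cnd} and \ref{kick}.

For $J\subset\Z$, let $\Hs_J\subset L^2(\Pp)$ be the closed span of the first coordinates $\xi^1_t$, $t\in J$. For $\zeta\in\Hs_\Z$ put $h^\zeta_t:=\E[\zeta\xi_t^1]$. Let $\boldsymbol\zeta\in\R^d$ be obtained by applying the linear functional $\zeta$ to each coordinate of $\xi$. The Cameron--Martin formula states that, for $\kappa\in\R^d$ and bounded measurable $\Psi$,
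\begin{equation}\label{cm}
\E\Psi(\xi+\kappa h^\zeta)=\E[\Psi(\xi)R(\kappa,\zeta)],\qquad R(\kappa,\zeta):=e^{\langle\kappa,\boldsymbol\zeta\rangle-|\kappa|^2\|\zeta\|_2^2/2}.
\end{equation}
Note that $\E R(\kappa,\zeta)^2=e^{|\kappa|^2\|\zeta\|_2^2}$.

The outer function $B:=1/A=\sum_{k\ge0}\varphi_kz^k$ satisfies $\m(|B|>u)\le C_f/u^2$, so it lies in the Hardy space $H^1$. Set
\[
\Gamma_{ij}:=\sum_{k=0}^{\min(i,j)}\varphi_{i-k}\varphi_{j-k},\qquad i,j\ge0 .
\]
If $J$ is a half-line with endpoint $p$, there are $\zeta_s\in\Hs_J$, $s\in J$, such that
\begin{equation}\label{dual}
\E[\zeta_s\xi^1_t]=\mathbf 1_{\{s=t\}},\qquad \E[\zeta_s\zeta_t]=\Gamma_{|s-p|,|t-p|},\qquad s,t\in J.
\end{equation}
For $J=(-\infty,p]$ take $\zeta_s=\sum_{t=s}^p\varphi_{t-s}\varepsilon^1_t$ and use $AB=1$. For $J=[p,\infty)$ reverse time.

The first lemma rests on complete nondeterminism in the sense of \cite{BJH}. We verify this property by the truncation argument behind Aleksandrov's theorem on $A$-integrals, see \cite{CMR}.

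\begin{lemma}\label{cnd}
There are $\zeta,\zeta'\in\Hs_\Z$, with $\|\zeta'\|_2$ arbitrarily small, such that $h_t^\zeta=0$ for $t<0$ and $h^\zeta_t=\mathbf 1_{\{t=0\}}+h^{\zeta'}_t$ for $t\ge0$.
\end{lemma}

\begin{proof}
We first show that $\Hs_{(-\infty,-1]}\cap\Hs_{[0,\infty)}=\{0\}$. Under the isometry $\xi_t^1\mapsto z^t$, an element of the intersection becomes a function $g\in L^2(f\,d\m)$ such that $gA$ and $\overline{zg}A$ are in $H^2$. So $g$ and $\overline{zg}$ are in the Smirnov class. For any $\epsilon>0$,
\[
\m(|g|>u)\le\m(f\le\epsilon/u)+\frac1{\epsilon u}\int_{\{|g|>u\}}|g|^2f\,d\m ,
\]
whence $\m(|g|>u)=o(1/u)$ as $u\to\infty$. Put $\ell_u:=\log^+(|g|/u)$. Integrating the tail bound gives
\[
\|\min(|g|,u)\|_2^2=o(u),\qquad\|\ell_u\|_2^2=o(1/u).
\]
Let $\chi_u:=\exp(-\ell_u-i\tilde\ell_u)$, where $\tilde\ell_u$ is the conjugate function. Both $g\chi_u$ and $\overline{zg}\chi_u$ are bounded Smirnov functions, hence belong to $H^\infty$. In particular, the Fourier coefficients of $g\overline{\chi_u}$ with index $k\ge0$ vanish. For such $k$,
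\[
|\widehat{g\chi_u}(k)|\le\int|g|\,|\chi_u-\overline{\chi_u}|\,d\m\le2\|\min(|g|,u)\|_2\|\tilde\ell_u\|_2\to0 .
\]
Since $\chi_u\to1$ locally uniformly in the disc, all Taylor coefficients of $g$ vanish. Thus $g=0$.

Let $P$ be the orthogonal projection onto $\Hs_{[0,\infty)}$. By what we have shown, $P(\Hs_{(-\infty,-1]}^\perp)$ is dense in $\Hs_{[0,\infty)}$. Take $\zeta_0$ from \eqref{dual} with $J=[0,\infty)$, and choose $\zeta\perp\Hs_{(-\infty,-1]}$ so that $\zeta':=P\zeta-\zeta_0$ is small.
\end{proof}

\begin{lemma}\label{gram}
For all $N\ge1$, $\sum_{0\le i,j<N}\exp(c|\Gamma_{ij}|)\le CN^2$.
\end{lemma}

\begin{proof}
Write $T(g):=(\hat g(i-j))_{0\le i,j<N}$, so that $\Gamma:=(\Gamma_{ij})_{i,j<N}=T(B)T(B)^*$. Fix $r\ge1$ and put $u:=\sqrt Ne^{-r}$. Split $B=B_1+B_2+B_3$ according to whether $|B|\le u$, $u<|B|\le\sqrt N$ or $|B|>\sqrt N$. The tail bound on $B$ yields
\[
\|B_1\|_4^4\le Cu^2,\qquad\|B_2\|_2^2\le Cr,\qquad\|B_3\|_1\le C/\sqrt N.
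\]
Let $M_1:=T(B_1)$ and $M_2:=T(B_2+B_3)$. Every row of $M_2$ has squared norm at most $Cr$, by Parseval's identity for $B_2$ and by $|\hat B_3|\le\|B_3\|_1$. So the entries of $M_2M_2^*$ are bounded by $Cr$.

The operator norm of $M_1$ is at most $u$, and $0\le M_1M_1^*\le T(|B_1|^2)$. In the Hilbert--Schmidt norm we therefore have
\[
\|M_1M_1^*\|_{HS}^2\le N\|B_1\|_4^4\le CNu^2,\qquad\|M_1M_2^*\|_{HS}^2\le CNru^2 .
\]
Hence $\|\Gamma-M_2M_2^*\|_{HS}^2\le CrN^2e^{-2r}$. By Markov's inequality, at most $CN^2e^{-2r}$ entries of $\Gamma$ exceed $Cr$ in absolute value. As $r\ge1$ was arbitrary, the lemma follows.
\end{proof}

Next we show that a small predictable change of the noise is almost invisible if its time is random. The second moment argument is the one familiar from the $L^2$ phase of Gaussian multiplicative chaos, viewed as a randomized shift \cite{Sh}. We need it in two settings:
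\begin{itemize}
\item[(F)] $J=[1,\infty)$ and $\F_t=\sigma(Y,\xi_1,\dots,\xi_t)$;
\item[(P)] $J=(-\infty,p]$, and $(\F_t)$ is a filtration such that $Y$ and $\xi_t$ are $\F_t$-measurable and $\varepsilon_{t+1}$ is independent of $\F_t$, for all $t$.
\end{itemize}
Write $\xi_J:=(\xi_t)_{t\in J}$ and $e_s:=(\mathbf 1_{\{t=s\}})_{t\in J}$.

\begin{lemma}\label{kick}
There is $\eta_0>0$ with the following property. In setting (F) or (P), let $I\subset J$ consist of $n$ points at distance less than $N$ from the endpoint of $J$. For $s\in I$ let $\kappa_s$ be $\F_{s-1}$-measurable, with $|\kappa_s|\le\eta\le\eta_0$. Then there is a random variable $R\ge0$ with $\|R-1\|_2\le C\eta N/n$ such that
\[
\frac1n\sum_{s\in I}\E\Psi(Z,\xi_J+\kappa_se_s)=\E[R\,\Psi(Z,\xi_J)]
\]
for every bounded measurable $\Psi$ and every $\F_{\min I-1}$-measurable $Z$.
\end{lemma}

\begin{proof}
Given $\F_{s-1}$, the sequence $\xi_J$ is Gaussian, and its mean is obtained coordinatewise by projecting on $\Hs_{J\cap(-\infty,s)}$. By \eqref{dual}, $\zeta_s$ is orthogonal to this space. So it is conditionally centred, and conditioning does not change its covariances with elements of $\Hs_J$. Applying \eqref{cm} conditionally, we get the identity with $R:=\frac1n\sum_sR_s$, where $R_s:=R(\kappa_s,\zeta_s)$ and $\E R_s=1$.

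For $s\le t$ in $I$, the same formula, applied given $\F_{t-1}$, shows that
\[
\E[R_sR_t]=\E\big[R_s\exp\big(\langle\kappa_s,\kappa_t\rangle\E[\zeta_s\zeta_t]\big)\big]\le\exp\big(\eta^2|\E[\zeta_s\zeta_t]|\big).
\]
Let $\eta_0^2$ be the constant $c$ of Lemma \ref{gram}. By convexity, $e^{\eta^2x}-1\le(\eta^2/c)e^{cx}$ for $x\ge0$. Now \eqref{dual} and Lemma \ref{gram} give $\E R^2-1\le C\eta^2N^2/n^2$.
\end{proof}

\section{Proofs}

Here we prove Theorem \ref{pos}. Replacing $f$ by $\lambda f$, we write \eqref{sgld} as
\[
\theta_{t+1}=F(\theta_t,Y_t)+\xi_{t+1},\qquad F(\theta,y):=\theta-\lambda H(\theta,y).
\]
Expanding the square, as in \cite{RT}, gives
\begin{equation}\label{drift}
|F(\theta,y)|^2\le\gamma|\theta|^2+M(y),\qquad0\le\gamma<1,\qquad\E M(Y_0)<\infty,
\end{equation}
with $\gamma=(1-2\lambda\Delta+3\lambda^2K_1^2)^+$ and $M(y)=2\lambda b(y)+3\lambda^2(K_2^2|y|^{2\beta}+K_3^2)$. The lemmas below hold for every measurable $F$ satisfying \eqref{drift}, in every dimension.

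For any trajectory put $X_t:=\theta_t-\xi_t$. From
\[
\|\theta_{t+1}\|_2\le\sqrt\gamma\,\|\theta_t\|_2+(\E M(Y_0))^{1/2}+\|\xi_0\|_2
\]
we see that $\theta_t$ and $X_t$ stay bounded in $L^2$ if they start in $L^2$.

Let $(\theta_t^{s,x})_{t\ge s}$ be the trajectory with $X_s=x$. Let $[x]$ be a measurably chosen nearest point to $x$ in the grid $(\eta/\sqrt d)\Z^d$, so that $|[x]-x|\le\eta$. We shall always use Lemma \ref{kick} with $\kappa_s=[X_s]-X_s$. This change of the noise turns a trajectory into $\theta^{s,[X_s]}$ from time $s$ on.

\begin{lemma}\label{exist}
A stationary solution exists, even without Assumption \ref{af}.
\end{lemma}

\begin{proof}
Start the recursion from $0$ and put $\theta_t=0$ for $t<0$. The laws of the sequence $(\theta_t,\xi_t,\varepsilon_t,Y_t)_{t\in\Z}$ shifted by $\tau_n$ are tight in the product topology. Any limit point is stationary, gives $(\xi,\varepsilon,Y)$ its original law, and inherits the required independence of $\varepsilon_{t+1}$.

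It remains to check the recursion. For $t\ge1$ we have $\law(\theta_t,Y_t)\le C'\,\leb\otimes\law(Y_0)$ with $C'=(2\pi\alpha_0^2)^{-d/2}$, and this bound passes to the limit. By Lusin's theorem, $F$ equals a continuous $F_\epsilon$ outside a set of $\leb\otimes\law(Y_0)$-measure at most $\epsilon$. The event $\{\theta_{t+1}=F_\epsilon(\theta_t,Y_t)+\xi_{t+1}\}$ is closed, so it has probability at least $1-C'\epsilon$ under the limit law. The recursion with $F$ thus holds with probability at least $1-2C'\epsilon$. Let $\epsilon\to0$.
\end{proof}

Let $\mathsf T$ be the left shift on both factors of $(\R^d)^{\mathbb N}\times(\R^m)^\Z$; it acts on measures by push-forward. Put
\[
W^{s,x}:=\big((\theta^{s,x}_{s+k})_{k\ge0},S^sY\big),\qquad\rho:=\law(W^{0,0}).
\]

\begin{lemma}\label{erg}
If $\Phi$ is measurable, $0\le\Phi\le1$ and $\Phi\circ\mathsf T=\Phi$, then $\Phi$ is $\rho$-a.s.\ a function of the data alone.
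\end{lemma}

\begin{proof}
Write $\Phi_s(x):=\Phi(W^{s,x})$, which is a fixed measurable function of $(x+\xi_s,\xi_{s+1},\dots;S^sY)$. Let $X_s$ refer to the trajectory $\theta^{1,0}$. Then $V:=\Phi_1(0)=\Phi_s(X_s)$ for all $s\ge1$.

Work in setting (F) with $\eta=\eta_0$ and $I=\{n+1,\dots,2n\}$. Put $V_n:=\E[V\mid\F_n]$. Lemma \ref{kick} and martingale convergence give
\begin{equation}\label{round}
\frac1n\sum_{s\in I}\E|\Phi_s([X_s])-V_n|=\E[R\,|V-V_n|]\le C\|V-V_n\|_2\to0 .
\end{equation}

Fix a grid point $x$ and take $\zeta,\zeta'$ from Lemma \ref{cnd}. Subtract $xh^\zeta_{t-s}$ from $\xi_t$ for all $t$. This leaves $X_s$ and $V_n$ unchanged. It turns $\Phi_s(x)$ into $\tilde\Phi_s$, the value of $\Phi_s(0)$ for the noise $(\xi_t-xh^{\zeta'}_{t-s})_{t\ge s}$. By \eqref{cm} and the Cauchy--Schwarz inequality,
\[
\E\big[\mathbf 1_{\{[X_s]=x\}}|\tilde\Phi_s-V_n|\big]\le e^{|x|^2\|\zeta\|_2^2/2}\big(\E|\Phi_s([X_s])-V_n|\big)^{1/2}.
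\]
By \eqref{round}, the average of the right-hand side over $s\in I$ tends to $0$.

By stationarity, $\E|\tilde\Phi_s-\Phi_s(0)|$ does not depend on $s$. It tends to $0$ with $\|\zeta'\|_2$. To see this, approximate $\Phi_0(0)$ in $L^2$ by a bounded continuous function of finitely many noise and data values, and note that $h^{\zeta'}\to0$ pointwise while the densities in \eqref{cm} stay bounded in $L^2$. We conclude that
\[
\frac1n\sum_{s\in I}\E\big[\mathbf 1_{\{[X_s]=x\}}|\Phi_s(0)-V_n|\big]\to0\qquad\text{for each grid point }x .
\]
The variables $[X_s]$ are tight, so the indicator may be dropped. Hence $\Phi_{s_n}(0)\to V$ in $L^1$ for some $s_n>n$. Up to null sets, $V$ is therefore measurable with respect to $\sigma(Y;\xi_t,\,t\ge n)$ for every $n$. Since $\xi$ is independent of $Y$ and has trivial future tail, $V=\E[V\mid Y]$.
\end{proof}

The passage from invariant functions to Ces\`aro convergence in the next proof is the classical one of shift-coupling \cite{AT}. For a law $\mu$ put $\bar\mu_n:=\frac1n\sum_{k=0}^{n-1}\mathsf T^k\mu$.

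\begin{lemma}\label{ces}
Let $\theta^*$ be any stationary solution and $\mu^*:=\law((\theta_k^*)_{k\ge0},Y)$. Let $\mu:=\law(W^{0,Z})$, where $Z$ is $\sigma(Y)$-measurable. Restricted to the data and the coordinates $0,\dots,Kn$, the laws $\bar\mu_n$ and $\mu^*$ have total variation distance tending to $0$. In particular, the stationary solution is unique in law.
\end{lemma}

\begin{proof}
Given the data, a path is in bijection with its first value and the later noise values. In these coordinates $\rho$ is equivalent to $\leb\otimes\law((\xi_t)_{t\ge1},Y)$, and $\mu\ll\rho$. Also $\mathsf T\rho\ll\rho$: the pair $(\xi_0,\xi_1)$ has a density given $(\xi_t)_{t\ge2}$ and $Y$, hence so does $F(\xi_0,Y_0)+\xi_1$. Finally, as the grid is countable,
\[
\nu:=\law\big(W^{0,[X_0^*]}\big)\le\sum_x\law(W^{0,x})\ll\rho .
\]

Thus $\mathsf T$ acts as a contraction on densities in $L^1(\rho)$. An element $\Phi\in L^\infty(\rho)$ annihilating the range of $\mathrm{Id}-\mathsf T$ is a.s.\ invariant, and $\limsup_k\Phi\circ\mathsf T^k$ is a strictly invariant version. By Lemma \ref{erg} it depends only on the data, so it annihilates $\mu-\nu$. By the Hahn--Banach theorem, $\mu-\nu$ lies in the closure of that range. Therefore $\|\bar\mu_n-\bar\nu_n\|_{TV}\to0$.

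By stationarity, $\mathsf T^k\nu$ is the law of $\big((\theta_t^{-k,[X^*_{-k}]})_{t\ge0},Y\big)$. Apply Lemma \ref{kick} in setting (P) with $\F_t=\F_t^*$, $p=Kn$ and $I=\{-n+1,\dots,0\}$. It shows that the restrictions of $\bar\nu_n$ and $\mu^*$ are within $C(K+1)\eta$ of each other. Let $n\to\infty$ and then $\eta\to0$.

The laws $\bar\mu_n$ do not depend on the choice of $\theta^*$. This gives uniqueness of $\law(\theta^*,Y)$, and $\xi$ is a function of $(\theta^*,Y)$.
\end{proof}

\begin{lemma}\label{tail}
Up to null sets, $\mathcal T:=\bigcap_t\F_t^*$ equals $\sigma(Y)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be either $\mathcal T$ or $\sigma(Y)$, and take two copies of $\theta^*$ that are conditionally independent given $\mathcal G$. They share the same data. The pair is stationary because the shift maps $\mathcal G$ onto itself. Since $\mathcal G\subset\F_t^*$, the two innovations at time $t+1$ form a standard Gaussian vector independent of $Y$ and of both pasts.

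So the pair is a stationary solution in $\R^{2d}$ for the map $(F(\theta,y),F(\theta',y))$, which satisfies \eqref{drift}. By Lemma \ref{ces}, its law is the same for both choices of $\mathcal G$. Hence $\|\E[g\mid\mathcal T]\|_2=\|\E[g\mid Y]\|_2$ for every bounded function $g$ of $(\theta^*,Y)$. As $\sigma(Y)\subset\mathcal T$, the two conditional expectations coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Existence, uniqueness and (ii) follow from Lemmas \ref{exist} and \ref{ces}, with $Z=F(\theta_0,Y_{-1})$. We turn to (i).

Fix $r\ge1$, and consider a trajectory started at or before time $-r$, in setting (P). Given $\F_{-r-1}$, the vector $(\theta_{-r},\xi_{-r+1},\dots,\xi_0)$ is Gaussian with a fixed nondegenerate covariance and mean
\[
G:=(X_{-r},0,\dots,0)+\E[(\xi_{-r},\dots,\xi_0)\mid\xi_t,\ t<-r].
\]
This vector and $Y$ determine the position at time $0$. So the conditional law of that position has the form $Q_r(G,Y)$, where $Q_r(\cdot,y)$ is Lipschitz in total variation, uniformly in $y$. Define
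\[
d_r(g,y):=\|Q_r(g,y)-\law(\theta_0^*\mid Y=y)\|_{TV},\qquad\epsilon_r:=\E\,d_r(G^*,Y),
\]
where $G^*$ belongs to $\theta^*$. Lemma \ref{tail} and reverse martingale convergence, applied to the conditional densities of $\theta_0^*$, show that $\epsilon_r\to0$.

Let $G^{s,x}$ belong to $\theta^{s,x}$, and put $I_n:=\{-n-r+1,\dots,-r\}$. We claim that, for every $x$,
\begin{equation}\label{local}
\frac1n\sum_{s\in I_n}\E\,d_r(G^{s,x},Y)\to\epsilon_r .
\end{equation}
Indeed, fix $l>r$ and condition only on $\xi_t$, $-l<t<-r$, in the definition of $G$. Then $G$ becomes a function of $Y$ and of the trajectory on $[-l,0]$, and the corresponding convergence follows from Lemma \ref{ces}. The $L^2$ error made in $G$ does not depend on the trajectory and vanishes as $l\to\infty$. Since $d_r$ is Lipschitz, \eqref{local} follows.

Now start the algorithm from the given initial value at time $-t$, where $t>n+r$ and $n\ge r$. By stationarity, its position at time $0$, together with $Y$, has the law of $(\theta_t,S^tY)$. By Lemma \ref{kick} with $p=0$ and $I=I_n$, this law is within $C\eta$ of $\frac1n\sum_{s\in I_n}\law(\theta_0^{s,[X_s]},Y)$. For any $a>0$, the $s$th term differs from $\law(\theta_0^*,Y)$ by at most
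\[
\E\,d_r(G^{s,[X_s]},Y)\le\Pp(|[X_s]|>a)+\sum_{|x|\le a}\E\,d_r(G^{s,x},Y).
\]
The sum runs over a finite number $N_{a,\eta}$ of grid points. Let $t\to\infty$ and then $n\to\infty$. By \eqref{local} and the $L^2$ bound on $X_s$,
\[
\limsup_{t\to\infty}\|\law(\theta_t,S^tY)-\law(\theta_0^*,Y)\|_{TV}\le C\eta+O(a^{-2})+N_{a,\eta}\,\epsilon_r .
\]
Finally let $r\to\infty$, $a\to\infty$ and $\eta\to0$, in this order.
\end{proof}

\section{Examples}

We return to the normalization \eqref{sgld} and prove Theorem \ref{neg}.

\subsection{A rounded gradient}

A conserved relation between the state and the noise already destroys uniqueness in \cite[Section 1.2.2]{Ha}. Here the conserved quantity is a phase, as for one-dimensional particle systems with bounded charge fluctuations \cite{AGL}.

\begin{proof}[Proof of Theorem \ref{neg}(b)]
Assumption \ref{aH} holds with constant $b$, since $|H(\theta,y)-\theta|\le q/2$. The sums $\Xi_t:=\xi_1+\dots+\xi_t$ satisfy
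\[
\E\Xi_t^2=\int\frac{\sin^2(t\omega/2)}{\sin^2(\omega/2)}f(\omega)\,d\m\le V_f .
\]
Since $\theta_t-\theta_0-\sqrt\lambda\,\Xi_t\in\lambda q\Z$,
\[
\E\cos\frac{2\pi\theta_t}{\lambda q}=\cos\Big(\frac{2\pi\theta_0}{\lambda q}\Big)\exp\Big(-\frac{2\pi^2\E\Xi_t^2}{\lambda q^2}\Big).
\]
The cosine on the right equals $1$ for one initial value and $-1$ for the other.
\end{proof}

\subsection{An algorithm that remembers having been started}

Under the hypothesis of part (a), the sums $\Xi_t$ may be unbounded in $L^2$. However, tapered sums over long windows are small. The data will mark out such windows on infinitely many scales, and $H$ will store the running tapered sum for each scale in a separate digit of $\theta$. A stationary trajectory completes its windows with a sum close to $0$. The algorithm misses the beginning of the window containing time $0$, and this shows when that window ends.

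Let $v_u:=(\cos u\omega_0,\sin u\omega_0)$, keeping only the first coordinate if $d=1$. In both cases $|v_u|=1$. For odd $L\ge3$ put
\[
w_u=w^L_u:=\Big(\frac{\min(u,L-u)}L\Big)^{1/4},\quad0\le u\le L,\qquad\Sigma_L:=\sum_{u=1}^{L-1}w_u\langle v_u,\xi_u\rangle .
\]

\begin{lemma}\label{taper}
If $f(\omega)=o(|\omega-\omega_0|)$ then $\E\Sigma_L^2\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
With $\hat w(\omega):=\sum_uw_ue^{iu\omega}$ we have $\E\Sigma_L^2=\int|\hat w(\omega)|^2f(\omega_0+\omega)\,d\m$ and
\[
(1-e^{i\omega})\hat w(\omega)=\sum_{u=1}^L(w_u-w_{u-1})e^{iu\omega}.
\]
For $u<L/2$ the differences are positive, decreasing and at most $L^{-1/4}u^{-3/4}$. Those with $u\le1/|\omega|$ add up to at most $(L|\omega|)^{-1/4}$. By Abel summation, the remaining ones contribute $O((L|\omega|)^{-1/4})$. The second half of the sum is symmetric. Hence
\[
|\hat w(\omega)|\le C\min(L,\,L^{-1/4}|\omega|^{-5/4}),\qquad|\omega|\le\pi .
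\]
So $\int|\omega||\hat w|^2\,d\m$ is bounded in $L$, and $\hat w\to0$ uniformly outside any neighbourhood of $0$. The claim follows, as $f$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}(a)]
\emph{Construction.} Let $(\lambda_j)_{j\ge1}$ list each rational number in $(0,1)$ infinitely often. Using Lemma \ref{taper}, choose recursively $c_j>0$ and then an odd prime $L_j$, larger than the previous ones, so that
\begin{equation}\label{choice}
c_j/\lambda_j\le2^{-j}\min\{1,\ c_i/L_i:\ i<j\},\qquad\|\Sigma_{L_j}\|_2\le2^{-j}c_j .
\end{equation}
Let the $U_0^j$ be independent and uniform on $\{0,\dots,L_j-1\}$, and define the clocks $U^j_t:=U_0^j+t\bmod L_j$. The process $U_t:=(U_t^j)_{j\ge1}$ is stationary. It is ergodic because the $L_j$ are coprime.

For a configuration $\mathbf u=(u^j)_{j\ge1}$ of the clocks we define functions $H_j(\theta,\mathbf u)$, continuous in $\theta$ and depending only on the first $j$ clocks. Set $H_0:=\theta$. At stage $j$ write $u=u^j$ and $w=w^{L_j}$. If $u=L_j-1$, put $H_j:=H_{j-1}$ and $z_j(\mathbf u):=0$. Otherwise put $z_j(\mathbf u):=c_j/(\lambda_jw_{u+1})$. There is a measurable function $g(\theta)\in[0,z_j(\mathbf u)]$ such that $H_j:=H_{j-1}+g(\theta)v_{u+1}$ satisfies
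\begin{equation}\label{cong}
w_{u+1}\langle v_{u+1},\theta-\lambda_jH_j(\theta,\mathbf u)\rangle\equiv w_u\langle v_u,\theta\rangle\pmod{c_j}.
\end{equation}
By Lusin's theorem, we may take $g$ continuous, with the same bounds, if we allow \eqref{cong} to fail on an exceptional set of $\theta$ of Lebesgue measure at most $2^{-j}/L_j$. We do so for each of the finitely many values of $(u^1,\dots,u^j)$.

Since $\frac1L\sum_{u=1}^{L-1}w_u^{-2}\le2\int_0^{1/2}x^{-1/2}dx<4$, we have
\begin{equation}\label{zj}
\|z_j(U_0)\|_2\le2c_j/\lambda_j .
\end{equation}
Thus $z:=\sum_jz_j$ satisfies $\|z(U_0)\|_2\le2$. Take a Borel injection $\iota$ of the configurations into $[0,1]$, and set
\[
Y_t:=(\iota(U_t),z(U_t))\in\R^2 .
\]
Define $H(\theta,y):=\lim_jH_j(\theta,\mathbf u)$ if $y=(\iota(\mathbf u),z(\mathbf u))$ with $z(\mathbf u)<\infty$, and $H(\theta,y):=\theta$ for all other $y$. The convergence is uniform in $\theta$, so $H$ is continuous in $\theta$. Moreover $|H(\theta,y)-\theta|\le|y|$. Assumptions \ref{aH} and \ref{aY} follow, with $\Delta=1/2$, $b(y)=|y|^2/2$ and $K_1=\beta=1$.

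\emph{The window containing time $0$.} Fix a rational $\lambda\in(0,1)$, and let $j\to\infty$ along the indices with $\lambda_j=\lambda$. Write $L=L_j$, $c=c_j$ and $w=w^L$. The $j$th clock shows $0$ at time $s:=-U_0^j$ and shows $L-1$ at time $\sigma:=s+L-1$. The time $\sigma$ is uniform on $\{0,\dots,L-1\}$.

For any trajectory put $P_t:=w_{t-s}\langle v_{t-s},\theta_t\rangle$. If $s\le t<\sigma$ and $\theta_t$ avoids the exceptional set, then \eqref{cong} gives
\begin{equation}\label{step}
P_{t+1}\equiv P_t+\sqrt\lambda\,w_{t+1-s}\langle v_{t+1-s},\xi_{t+1}\rangle+r_t\pmod c,
\end{equation}
where $|r_t|\le\sum_{i>j}z_i(U_t)$. The clocks are independent, so \eqref{choice} and \eqref{zj} yield
\[
\E\sum_{s\le t<\sigma}\sum_{i>j}z_i(U_t)\le L\sum_{i>j}2c_i/\lambda_i\le2^{1-j}c .
\]
Given $Y$, each $\theta_t^*$, and each $\theta_t$ with $t\ge1$, has a density bounded by $(2\pi\lambda\alpha_0^2)^{-d/2}$. Hence, with probability tending to $1$, none of these variables hits its exceptional set during the window, and the $|r_t|$ add up to at most $c/(2j)$.

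Let $E_j$ be the event that $\mathrm{dist}(P_\sigma,c\Z)\le c/j$ for the algorithm, and $E_j^*$ the same event for $\theta^*$.

For $\theta^*$, sum \eqref{step} from $t=s$, where $P_s=0$. The noise terms add up to a copy of $\sqrt\lambda\,\Sigma_L$. By \eqref{choice}, $\Pp(E_j^*)\to1$.

For the algorithm, discard the event $\{\sigma=0\}$, which has probability $1/L$, and sum \eqref{step} from $t=1$. Up to the errors just bounded, $P_\sigma$ is congruent to
\[
\Pi:=w_{1-s}\langle v_{1-s},\theta_0-\lambda H(\theta_0,Y_0)\rangle+\sqrt\lambda\sum_{t=1}^\sigma w_{t-s}\langle v_{t-s},\xi_t\rangle .
\]
Given $Y$, this variable is Gaussian. Conditioning further on $(\xi_t)_{t\ge2}$ shows that its standard deviation is at least $\sqrt\lambda\,\alpha_0w_{1-s}$. A unimodal density $p$ satisfies $\sum_{k\in\Z}p(x+kc)\le1/c+\max p$. Therefore
\[
\Pp\big(\mathrm{dist}(\Pi,c\Z)\le2c/j\mid Y\big)\le\frac4j\Big(1+\frac c{\sqrt\lambda\,\alpha_0w_{1-s}}\Big)\quad\text{on }\{\sigma\ge1\}.
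\]
By \eqref{zj}, the expectation of the right-hand side over $\{\sigma\ge1\}$ is $O(1/j)$. Thus $\Pp(E_j)\to0$.

\emph{Conclusion.} We have $\Pp(E_j^*\mid Y)-\Pp(E_j\mid Y)\to1$ and $\sigma\to\infty$ in probability, hence a.s.\ along a subsequence. Given $Y$, both events say that the position at time $\sigma$ lies in one and the same Borel set. This proves the second assertion.

For the first assertion take $n:=\lceil L/K\rceil$. Test a run $(x_k)_{0\le k\le Kn}$, together with its data, as follows. Find the first $k\ge0$ at which the $j$th clock shows $L-1$, and accept if $w_{L-1}\langle v_{L-1},x_k\rangle$ is within $c/j$ of $c\Z$. The stationary run is accepted with probability $\Pp(E_j^*)\to1$. For the run following the burn-in $\tau_n$, acceptance coincides with $E_j$ unless $\sigma<\tau_n$, which has probability at most $n/L\to1/K$. Hence $\limsup_nD_n(K)\ge1-1/K$.
\end{proof}

The last step used only that $\tau_n\le n$. So no other choice of a burn-in of length at most $n$ improves on the bound $1-1/K$.

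\end{document}
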